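# Tight Hardness of Cold Start Interview Design with Few Latent Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

A recommender system can learn the profile of a cold-start user by asking her to rate $b$ items. Choosing the items to minimize the profile error is the optimal interview design (OID) problem, also known as A-optimal design. Biswas et al. proved it NP-hard to approximate within a factor slightly above 1, and later work raised the factor to an unspecified constant. Both results need a large number $d$ of latent factors. Volume sampling essentially achieves the ratio $b/(b-d+1)$ when $b=d$ or when items may be repeated.

We show that the numerator of this ratio cannot be lowered by more than a bounded amount. For every unbounded computable function $\omega$, and at every budget, approximating OID within $(b-\omega(d))/(b-d+1)$ is W[1]-hard with parameter $b$. Under the Exponential Time Hypothesis, the ratio $(b-\varepsilon d)/(b-d+1)$ requires time $L^{\Omega_\varepsilon(d)}$ on inputs of length $L$, even for fixed $b$ and $d$. An approximation scheme shows that this exponent has the right order. We also show that exact OID is NP-hard already for $d=2$.

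## 1 Introduction

Recommender systems based on matrix factorization describe users and items by vectors of $d$ latent factors. A new user has no such vector, so the system may interview her on $b$ items and estimate it by least squares. Biswas et al. [6] formalized the choice of these items as the *optimal interview design* (OID) problem. Their main result is that OID is NP-hard, even to approximate within a certain factor of the form $1+O(d^{-3})$.

Two questions remain. The first is the size of the factor. Nikolov et al. [21] proved hardness for some constant greater than 1, while their volume sampling algorithms have ratio about $b/(b-d+1)$, which can be as large as $d$. The second is the range of parameters. In these reductions $d$ and $b$ grow polynomially with the number of items, whereas a real catalogue is far larger than either. One might therefore hope for accurate algorithms that are exponential in $b$ and $d$ alone.

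**Our Contributions:** We address both questions. Write

$$\rho_\tau=\frac{b-\tau}{b-d+1},$$

so that $\rho_0$ is the volume sampling ratio and $\rho_{d-1}=1$. Our main results are as follows.

- For any unbounded computable $\omega$, however slowly growing, no algorithm achieves $\rho_{\omega(d)}$ in time $F(b)L^{O(1)}$, unless FPT = W[1] (Theorem 2). For $b=d$, the ratio $d$ is thus attainable in polynomial time and $d-\log^*d$ is not. At the budget $b=4d/3$ used in [6], the hardness factor becomes $4-o(1)$.
- Under the Exponential Time Hypothesis (ETH), achieving $\rho_{\varepsilon d}$ takes time $L^{\Omega_\varepsilon(d)}$ at every budget (Theorem 3).

The first step is to get a large gap out of few dimensions. We compress a linear system of any size into $d$ latent factors. If the system has a solution with $t$ terms, some interview wastes only $t$ questions. If it has no solution with at most $d$ terms, every interview wastes $d-1$ questions (Section 4).

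The second step is to construct hard linear systems. One construction lets $d$ be arbitrarily larger than $t$, and another gives the optimal exponent (Section 5).

Finally, we identify what a small dimension does allow. For each fixed $d\ge2$, OID is NP-hard (Theorem 1), but it has a fully polynomial approximation scheme whose exponent matches Theorem 3 (Theorem 4, Section 6).

Section 2 reviews earlier work, Section 3 fixes definitions, and Section 7 lists open questions.

## 2 Related Work

The relevant literature falls into three groups.

**Approximability of A-Optimal Design.** The closest work is that of Nikolov et al. [21]. They give a $d$-approximation for $b=d$, and a $(\rho_0+\varepsilon)$-approximation for all $b\ge d$ when repetitions are allowed. They also show that $\rho_0$ is the integrality gap of the convex relaxation with repetitions. That gap limits only the rounding of one relaxation, and their NP-hardness result gives a fixed constant at $b=d$. Without repetitions, Lau and Zhou [16] obtain $1+\varepsilon$ for $b=\Omega(d/\varepsilon)$.

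Ipsen and Saibaba [15] prove a hardness factor $1+\Theta(1/b)$ for the pseudo-inverse version, and Li [19] proves the regularized version NP-hard. Bansal and Xu [2] obtain very large factors under *partition* constraints. Like us, they use widely separated scales and one distinguished direction. Their argument relies on the partition to force the shape of a solution, which a budget alone does not do.

**Small Dimension.** Ohsaka [22] proves parameterized hardness results for determinant maximization. Brown et al. [8] approximate the minimum eigenvalue objective in fixed dimension. Our Theorem 4 is a routine argument of the same guess-and-normalize kind, included to show tightness.

**Sparse Solutions of Linear Systems.** Over finite fields, finding sparse solutions is W[1]-hard to approximate within any constant [5]. Tight time bounds are known for every constant under Gap-ETH [20], and for some constant under ETH [13]. We need real coefficients and larger gaps, so we prove the required statements in full. Section 5.2 uses hashing into short symbols as in [18], sparse matrices of the kind studied in [17], and generic polynomials in the spirit of [9]. Section 5.3 adapts arithmetization by algebraic geometry codes [3, 7] and the testing of tensor codes on planes [4].

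To our knowledge, no earlier result rules out even an approximation scheme for OID running in time $F(b,\varepsilon)L^{O(1)}$.

## 3 Preliminaries & Problem Statement

### 3.1 Problem Statement

Items have latent vectors $v_1,\dots,v_n\in\mathbb Q^d$. A rating is the inner product of the user and item vectors plus independent zero-mean noise, whose variance we normalize to 1. For a set $B$ of items, let $M_B=\sum_{i\in B}v_iv_i^T$. The least squares estimate of the profile has expected squared error $f(B)=\operatorname{tr}(M_B^{-1})$ [6]. We put $f(B)=\infty$ if $M_B$ is singular.

**Problem 1 (Optimal Interview Design).** Given $v_1,\dots,v_n$ and a budget $b\ge d$, find a set $B$ of $b$ items minimizing $f(B)$.

In the version *with repetitions*, $B$ may be a multiset. Throughout, $L$ is the bit length of the input and $[k]=\{1,\dots,k\}$.

### 3.2 Complexity Assumptions

FPT $\ne$ W[1] means that $k$-Clique on $\nu$-vertex graphs has no algorithm running in time $F(k)\nu^{O(1)}$ with $F$ computable.

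We use ETH in the following standard form, which follows from the sparsification lemma [14]. Consider CNF formulas with at most three literals per clause and at most three occurrences per variable, and let $N$ be the number of variables plus clauses. For some $\delta_0>0$, their satisfiability cannot be decided in time $O(2^{\delta_0N})$.

All our reductions are deterministic.

## 4 Solution Framework

Both inapproximability results pass through one promise problem.

**Problem 2 (Sparse Relation, $\mathrm{SR}(t,d)$).** Given an integer matrix $A$ with columns $a_i$, distinguish between the following cases.

- YES: some $t$ columns sum to zero and have rank $t-1$.
- NO: every real vector $x$ with $Ax=0$ and at most $d$ nonzero entries satisfies $\sum_i x_i=0$.

The matrix may have far more than $d$ rows. We shorten its columns with the rank-preserving map of Gabizon and Raz [10].

**Lemma 1.** *Given $r\ge1$ and a list of vectors in $\mathbb Z^D$, one can compute, in time polynomial in $r$ and the input size, an integer $r\times D$ matrix $\Pi$ that preserves the linear independence of every independent sublist of at most $r$ vectors.*

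*Proof.* Let $a\ge1$ bound the absolute values of the entries, and put $\Pi_{lc}=\alpha^{lc}$. Let $X$ have $r'\le r$ independent columns from the list. Consider the determinant of the first $r'$ rows of $\Pi X$ as a polynomial in $\alpha$.

After invertible column operations, the last nonzero entries of the columns of $X$ lie in positions $c_1<\dots<c_{r'}$. Entry $(l,i)$ of $\Pi X$ then has degree $lc_i$. By the rearrangement inequality, only the identity permutation attains the top degree, so the polynomial is nonzero. Its coefficients, for the original $X$, are integers of absolute value at most $(rDa)^r$. Hence $\alpha=1+(rDa)^r$ is not a root. ∎

The next lemma is the central step of the paper.

**Lemma 2.** *Let $1\le t<d\le b$ and $\xi=1/(8b)$. From an instance $A$ of $\mathrm{SR}(t,d)$ one can build, in time polynomial in $b$ and the size of $A$, an OID instance with dimension $d$ and budget $b$ such that:*

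1. *in the YES case, some set $B$ has $f(B)\le\dfrac{1+2\xi}{b-t}$;*
2. *in the NO case, every multiset $B$ has $f(B)\ge\dfrac1{(1+\xi)^2(b-d+1)}$.*

*Consequently, a $\rho_{t+1}$-approximation for OID, with or without repetitions, decides $A$.*

*Proof.* Put $p=b-t$ and $r=d-1$. Append $p$ zero coordinates to each $a_i$, and let $e_1,\dots,e_p$ be the unit vectors of the new coordinates. Apply Lemma 1 to all the $a_i$ and $e_j$, and write $g_i=\Pi a_i$ and $u_j=\Pi e_j$.

Let the integer $G\ge1$ bound the norms of these vectors, and put $\kappa=(dG)^d$. A nonsingular $r\times r$ matrix with columns among them has determinant at least 1 in absolute value and norm at most $dG$. Its least singular value is therefore at least $1/\kappa$. Set

$$\lambda=4\kappa G/\xi,\qquad s=\sum_{j=1}^p\lambda^ju_j,\qquad H=8b+2d\kappa\|s\|_1 .$$

We create *signal items* $y_j$ for $j\in[p]$, and a *control item* $z_i$ for each column of $A$:

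$$y_j=(1,\ \lambda^ju_j),\qquad z_i=H\cdot(0,\ Hg_i-s).$$

Let $e_0=(1,0,\dots,0)\in\mathbb R^d$. We first bound $f_0(B)=e_0^TM_B^{-1}e_0$ for nonsingular $M_B$, and then rescale to pass to $f$.

*YES case.* Let $T$ index the $t$ promised columns. Let $B$ consist of all signal items and the $z_i$ with $i\in T$. Since $\sum_{i\in T}g_i=0$,

$$e_0=\frac1p\sum_{j=1}^p y_j+\frac1{ptH}\sum_{i\in T}z_i. \tag{1}$$

The span of $B$ thus contains $e_0$. It then contains every $(0,u_j)$, hence $(0,s)$, and hence every $(0,g_i)$ with $i\in T$. The vectors $a_i$ ($i\in T$) and $e_1,\dots,e_p$ have rank $t-1+p=b-1\ge r$, so their images under $\Pi$ span $\mathbb R^r$. Therefore $M_B$ is nonsingular.

Now $f_0(B)$ is the least squared norm of a coefficient vector expressing $e_0$ in the items of $B$. By (1),

$$f_0(B)\le\frac1p+\frac1{p^2tH^2}\le\frac{1+\xi}p .$$

*NO case.* Let $B$ be a multiset of $b$ items with $M_B$ nonsingular. We will find $\zeta\in\mathbb R^r$ with

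$$\sum_{v\in B}\langle(1,\zeta),v\rangle^2\le(b-r)(1+\xi)^2. \tag{2}$$

Since $\langle e_0,(1,\zeta)\rangle=1$, Cauchy–Schwarz then gives $f_0(B)\ge1/((b-r)(1+\xi)^2)$.

Choose $I$ so that the vectors $(1,a_i)$, $i\in I$, form a maximal independent subfamily of $\{(1,a_i):z_i\in B\}$. If $|I|\ge r$, then $B$ has at most $b-r$ signal items, and $\zeta=0$ satisfies (2).

Suppose $|I|<r$. The vectors $a_i$, $i\in I$, are independent. Indeed, by the NO promise, any relation among them has coefficient sum zero, so it is also a relation among the $(1,a_i)$.

Because $z_i$ is a linear function of $(1,a_i)$, the $z_i$ with $i\in I$ span all control items in $B$. So $B$ contains at least $d-|I|$ distinct signal items. Let $J$ consist of the $r-|I|$ largest of their indices, and let $j_0=\min J$.

By Lemma 1, the $r$ vectors $g_i$ ($i\in I$) and $u_j$ ($j\in J$) form a nonsingular matrix. Replacing each $g_i$ by $g_i-s/H$ changes this matrix by at most $d\|s\|/H\le1/(2\kappa)$ in norm. Its least singular value remains at least $1/(2\kappa)$. We can therefore solve

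$$\langle\zeta,g_i-s/H\rangle=0\quad(i\in I),\qquad \langle\zeta,u_j\rangle=-\lambda^{-j}\quad(j\in J)$$

with $\|\zeta\|\le4\kappa\lambda^{-j_0}$.

The vector $(1,\zeta)$ is orthogonal to every control item in $B$ and to every $y_j$ with $j\in J$. At most $b-r$ members of $B$ remain, counted with multiplicity. Each is a signal item $y_j$ with $j<j_0$, and for it

$$|\langle(1,\zeta),y_j\rangle|\le1+4\kappa G/\lambda=1+\xi .$$

This proves (2).

*Rescaling.* Let $\Gamma$ be $b$ times the largest squared norm of an item. A nonsingular $M_B$ has determinant at least 1 and eigenvalues at most $\Gamma$, so $\operatorname{tr}(M_B^{-1})\le d\Gamma^d$. Multiply the last $r$ coordinates of every item by $\Lambda=8b^2d\Gamma^d$. This leaves the first diagonal entry of $M_B^{-1}$ unchanged and divides the others by $\Lambda^2$. In the resulting instance,

$$f_0(B)\le f(B)\le f_0(B)+\xi/p,$$

which gives both bounds. All numbers have polynomially many bits.

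Finally, $(1-1/p)(1+2\xi)(1+\xi)^2\le e^{-1/b+4\xi}<1$. So $\rho_{t+1}$ times the YES bound is smaller than the NO bound. ∎

## 5 Technical Results

We begin with exact optimization and then prove the two main theorems.

### 5.1 Hardness

For $d=1$, OID is solved by sorting. One more latent factor makes it hard.

**Theorem 1.** *OID is NP-hard for every fixed $d\ge2$.*

*Proof.* It is NP-complete to decide whether integers $c_1,\dots,c_{2b}$ split into two halves of equal size and equal sum [12]. With $a_i=2bc_i-\sum_jc_j$, the question is whether $b$ of the $a_i$ sum to zero. We may assume that fewer than $b$ of them vanish.

Take $v_i=(1,Ha_i)$ for an integer $H$ with $H^2>b^2\sum_ia_i^2$. For a set $B$, let $\sigma=\sum_{i\in B}a_i$ and $\nu=\sum_{i\in B}a_i^2\ge1$. If $\sigma=0$, then $f(B)\le1/b+H^{-2}$. Otherwise $M_B$ is singular, or

$$f(B)\ge\frac{\nu}{b\nu-\sigma^2}\ge\frac1b+\frac1{b^2\nu}>\frac1b+H^{-2}.$$

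For $d>2$, add one unit vector for each new coordinate and raise the budget by $d-2$. Every solution of finite cost contains these vectors. ∎

### 5.2 Hardness of Approximation

**Theorem 2.** *Let $\omega(d)<d\le b(d)$ be computable nonnegative integer functions, with $\omega$ unbounded. Unless FPT = W[1], no algorithm running in time $F(b)L^{O(1)}$, with $F$ computable, approximates OID within*

$$\frac{b-\omega(d)}{b-d+1}$$

*on all instances with $b=b(d)$. This holds with or without repetitions.*

We reduce $k$-Clique, $k\ge2$, to $\mathrm{SR}(t,d)$. The value of $t$ will depend only on $k$, so that $d$ can be chosen afterwards. Put $m=2k+1$. We need $m$ hash functions that work on sets much larger than $m$.

**Claim 1.** *Given $k$ and $K$, one can compute an integer $q_0\ge1$ and integer polynomials $h_1,\dots,h_m$ in $k$ variables with the following property. For every prime $q>q_0$ and every nonempty $S\subseteq\mathbb F_q^k$ with $|S|\le K$, some $h_j$ takes some value exactly once on $S$.*

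*Proof.* A *pattern* consists of a number $s\in\{2,\dots,K\}$ and $m$ partitions of $[s]$ without singleton classes. A tuple $h=(h_1,\dots,h_m)$ *realizes* it over a field if there are distinct points $x_1,\dots,x_s$ such that, for each $j$, the value $h_j(x_a)$ is constant on every class of the $j$th partition. We must find $h$ that realizes no pattern over $\mathbb F_q$.

Let $\mathcal H$ be the space of $m$-tuples of complex polynomials of degree at most $K$. Such polynomials can take arbitrary values at $s$ distinct points. So for fixed points, a pattern imposes at least $ms/2>ks$ independent linear conditions on $h$. The points range over a variety of dimension $ks$. Hence the tuples realizing the pattern over $\mathbb C$ lie in a proper subvariety of $\mathcal H$. There are finitely many patterns, so some $h$ with integer coefficients realizes none over $\mathbb C$.

For this $h$, realizing a pattern means solving a system of integer polynomial equations. Distinctness is expressed by $\langle y_{aa'},x_a-x_{a'}\rangle=1$ with new unknowns $y_{aa'}$. By the Nullstellensatz, the ideal that each system generates over $\mathbb Z$ contains a positive integer. The system has no solution modulo any larger prime. Exhaustive search finds $h$ together with these certificates, and we let $q_0$ bound the integers found. ∎

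**Reduction:** Given a graph on $\nu$ vertices and a number $d$, apply Claim 1 with $K=2d$. Take the least prime $q>\max(q_0,\nu^{1/k})$ and identify the vertices with distinct points of $\mathbb F_q^k$.

Let $\Sigma=[m]\times\mathbb F_q$. For a vertex $u$, let $E(u)\in\mathbb R^\Sigma$ be the indicator vector of $\{(j,h_j(u)):j\in[m]\}$. Any family of at most $2d$ of these vectors is linearly independent. Otherwise Claim 1, applied to the support of a relation, would give a coordinate with exactly one nonzero term.

Create an unknown $x^{ij}_{u,v,\sigma}$ for all $i<j$ in $[k]$, all ordered pairs $(u,v)$ of adjacent vertices, and all $\sigma\in\Sigma^{[k]\setminus\{i,j\}}$. Attach to it the product tensor $T^{ij}_{u,v,\sigma}\in(\mathbb R^\Sigma)^{\otimes k}$ with factor $E(u)$ in position $i$, factor $E(v)$ in position $j$, and the unit vector of $\sigma_l$ in each other position $l$. The system $Ax=0$ says that the tensors

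$$X^{ij}=\sum_{u,v,\sigma}x^{ij}_{u,v,\sigma}\,T^{ij}_{u,v,\sigma}$$

are all equal. Since $q^k=O_{k,d}(\nu)$, the matrix $A$ can be built in time $F_1(k,d)\nu^{O(1)}$ for a computable $F_1$.

**Claim 2.** *Let $t=\binom k2m^{k-2}$. If the graph has a $k$-clique, then $A$ is a YES instance of $\mathrm{SR}(t,d)$. Otherwise it is a NO instance.*

*Proof.* We use a standard fact: if all fibers of a tensor in direction $i$ lie in a subspace $U_i$, for each $i$, then the tensor lies in $\bigotimes_iU_i$.

Let $u_1,\dots,u_k$ be a clique. Consider the $t$ unknowns $x^{ij}_{u_i,u_j,\sigma}$ in which each $\sigma_l$ lies in the support of $E(u_l)$. Setting them to 1 and the rest to 0 makes every $X^{ij}$ equal to $\bigotimes_lE(u_l)$. So their columns sum to zero.

In any solution supported on these unknowns, the common tensor equals $c\bigotimes_lE(u_l)$ for some $c$, by the fact above. For fixed $i,j$ the attached tensors are independent, so all $t$ unknowns equal $c$. The columns therefore have rank $t-1$.

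Conversely, suppose a solution has at most $d$ nonzero entries and a nonzero sum. The entries of each attached tensor add up to $m^2$, so the common tensor $X$ is nonzero. Let $S$ be the set of at most $2d$ vertices that occur in the support of the solution, and let $U=\operatorname{span}\{E(u):u\in S\}$. All fibers of $X$ lie in $U$, so $X\in U^{\otimes k}$.

Choose linear functionals $\psi_u$ on $\mathbb R^\Sigma$ that are dual to the independent vectors $E(u)$, $u\in S$. Some product $\psi_{u_1}\otimes\dots\otimes\psi_{u_k}$ is nonzero on $X$. Evaluating it on $X^{ij}$ shows that some unknown $x^{ij}_{u_i,u_j,\sigma}$ exists and is nonzero. Thus $u_i$ and $u_j$ are adjacent for all $i<j$. ∎

**Proof of Theorem 2:** Given $k$, compute $t$ and the least $d$ with $\omega(d)\ge t+1$. Put $b=b(d)$. Apply Claim 2 and then Lemma 2. Both $b$ and $d$ are computable from $k$, and $\rho_{\omega(d)}\le\rho_{t+1}$. The assumed algorithm would therefore decide $k$-Clique in time $F_2(k)\nu^{O(1)}$ for a computable $F_2$. ∎

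*Remark.* Lemma 2 also applies under the hypothesis P $\ne$ NP used in [6]. For each constant $c$, it is NP-hard to tell whether a set system has an exact cover by $t$ nonempty sets or no cover by $ct$ sets (see [1]). The columns $t\mathbf 1_S-\mathbf 1$ turn this into $\mathrm{SR}(t,ct)$. So the ratio $\rho_{\varepsilon d}$ is NP-hard for every fixed $\varepsilon\in(0,1)$, although this argument needs $d$ to be large.

### 5.3 The Time Needed to Beat Volume Sampling

**Theorem 3.** *Assume ETH. For every $\varepsilon\in(0,1)$ there are $\delta>0$ and $d_0$ such that, for all fixed $b\ge d\ge d_0$, no algorithm running in time $O(L^{\delta d})$ approximates OID with dimension $d$ and budget $b$ within*

$$\frac{b-\varepsilon d}{b-d+1}.$$

*This holds with or without repetitions.*

The previous reduction does not suffice, because its $t$ is exponential in $k$. Instead we spread a truth assignment over a three-dimensional array. Each of the $t$ selected columns will describe one plane of the array and carry only $O_\varepsilon(N/d)$ bits.

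To avoid losing a logarithm, we need codes over a field whose size does not depend on $d$. We use the theorem of Garcia and Stichtenoth [11]: for every prime power $\ell$ and every $i\ge1$, there is a curve over $\mathbb F_{\ell^2}$ with genus at most $\ell^i$ and at least $(\ell-1)\ell^i$ rational points.

**Claim 3.** *For every $\eta\in(0,1)$ there is a prime power $q$ with the following property. Let $k\ge2$ and $m\ge qk$, and let $\Omega$ be the disjoint union of $[k]$ and a set $P$ of size $m$. There are functions $\phi_1,\dots,\phi_k:\Omega\to\mathbb F_q$ such that:*

1. *on $[k]$, the function $\phi_i$ is the indicator of $i$;*
2. *every nonzero function in the span $C^+$ of the products of at most four $\phi_i$, including the empty product, has at most $\eta m$ zeros in $P$.*

*Proof.* Take a prime power $\ell\ge3+24/\eta$ and put $q=\ell^2$. Choose a power $g$ of $\ell$ with $k\le g<\ell k$, and take the curve of genus at most $g$ given above. Select distinct rational points: $k$ points identified with $[k]$, a point $\infty$, and $(\ell-3)g$ others. Map $P$ to the others as evenly as possible, so that each is used at most $2m/((\ell-3)g)$ times.

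Since $3g-k>2g-2$, the Riemann–Roch theorem gives functions $\phi_i\in\mathcal L(3g\cdot\infty)$ satisfying the first condition. Their products of length at most four lie in $\mathcal L(12g\cdot\infty)$, whose nonzero members have at most $12g$ zeros. These account for at most $24m/(\ell-3)\le\eta m$ elements of $P$. ∎

Let $C=\operatorname{span}(\phi_1,\dots,\phi_k)$, and let $C^0$ consist of the members of $C^+$ that vanish on $[k]$. Restriction to $P$ is injective on $C^+$, so all three spaces have dimension at most $m$. We use the parameters

$$K=\lceil16/\varepsilon\rceil,\qquad \eta=\frac1{4K^2},\qquad m=\lfloor\varepsilon d/4\rfloor,\qquad k=\lfloor m/q\rfloor,\qquad t=3m.$$

For large $d$ they satisfy $k\ge2$, $t+1\le\varepsilon d$ and $d/K\le m/2$.

**Reduction:** Take a formula as in Section 3.2, with $N\ge k^3$. Divide its variables and clauses into $k$ groups of size at most $\lceil N/k\rceil$. An occurrence of a variable in a clause *meets* the group of the variable and the group of the clause. Each group is met by at most $\Delta=3\lceil N/k\rceil$ occurrences.

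Color the occurrences greedily with $2\Delta$ colors so that those meeting a common group get different colors. Regard the colors as elements of $[k]\times[k]\times[w]$, where $w=\lceil2\Delta/k^2\rceil=O(N/k^3)$.

Now consider an array $W:[k]^3\to\mathbb F_q^w$. An occurrence of color $(j,l,c)$ is stored in coordinate $c$ of $W(i,j,l)$ for each group $i$ that it meets. Impose two families of equations.

- On the slice $W(i,\cdot,\cdot)$: all stored values are 0 or 1, the occurrences of each variable of group $i$ are equal, and each clause of group $i$ is satisfied.
- On the slice $W(\cdot,j,\cdot)$: any two stored copies of the same occurrence are equal.

The equations are solvable exactly when the formula is satisfiable. Each slice carries at most $k^2w$ equations, of degree at most three. Padding with zeros, we write them as $\Phi_i(W(i,\cdot,\cdot))=0$ and $\Psi_j(W(\cdot,j,\cdot))=0$, where $\Phi_i$ and $\Psi_j$ map $\mathbb F_q^{k\times k\times w}$ to itself.

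Let $\mathcal Q$ be the space of triples $Q=(W,R,R')$ of functions $\Omega^3\to\mathbb F_q^w$ whose coordinates lie, respectively, in

$$C\otimes C\otimes C,\qquad C^0\otimes C\otimes C,\qquad C\otimes C^0\otimes C.$$

A subscript $x$ denotes restriction to $\{x\}\times[k]\times[k]$. A superscript $y$ denotes restriction to $[k]\times\{y\}\times[k]$. Consider the conditions

$$R_x=\sum_i\phi_i(x)\,\Phi_i(W_x), \tag{3}$$

$$(R')^y=\sum_j\phi_j(y)\,\Psi_j(W^y). \tag{4}$$

A *plane* is a subset of $\Omega^3$ obtained by fixing one coordinate to an element of $P$. There are $t=3m$ planes. A *label* of a plane is the restriction to it of a member of $\mathcal Q$. We require a label to satisfy (3) if its plane fixes the first coordinate to $x$, and (4) if it fixes the second to $y$.

The matrix $A$ has one real unknown, called a *weight*, for each plane and each of its labels. It has one equation for each pair of nonparallel planes and each restriction $\sigma$ of a member of $\mathcal Q$ to their common line. The equation says that the labels restricting to $\sigma$ have the same total weight in both planes. In particular, all planes have the same total weight in any solution.

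**Claim 4.** *If the formula is satisfiable, some $Q\in\mathcal Q$ satisfies (3) and (4) for all $x$ and $y$. Conversely, if some $Q\in\mathcal Q$ satisfies each of (3) and (4) at more than $\eta m$ elements of $P$, the formula is satisfiable.*

*Proof.* Suppose $W$ has coordinates in $C^{\otimes3}$. As a function of $x$, each entry of the right side of (3) lies in $C^+$. At $x=i\in[k]$, the right side equals $\Phi_i(W_i)$.

Given a solution on $[k]^3$, extend it to $W$ using the $\phi_i$ in all three directions. The entries of the right side of (3) then lie in $C^0$. Use (3) to define $R$ on $\Omega\times[k]^2$, and extend it in the other two directions. Define $R'$ symmetrically.

For the converse, the entries on both sides of (3) lie in $C^+$. By Claim 3 they agree on all of $\Omega$. The left side vanishes on $[k]$, so $\Phi_i(W_i)=0$ for every $i$. Likewise $\Psi_j(W^j)=0$ for every $j$. ∎

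**Claim 5.** *If $Ax=0$ has a solution with at most $d$ nonzero weights and a nonzero sum, the formula is satisfiable.*

*Proof.* Call a label of nonzero weight an *atom*. Every plane has an atom. Call a plane *light* if it has at most $K$ atoms. Fewer than $d/K\le m/2$ planes are not light, so each direction has more than $m/2$ light planes. Let $s$ be the largest number of atoms in a light plane.

Claim 3 gives two bounds for restrictions of members of $\mathcal Q$. Distinct restrictions to an axis-parallel line agree in at most $\eta m$ positions from $P$. Distinct restrictions to a plane agree on at most $\eta m$ of the lines indexed by $P$ in either direction. Note that $\binom s2\eta m<m/8$.

Call a point of $P^3$ *full* if its three planes are light and one of them has $s$ atoms with distinct values at that point. We establish three properties.

*(a) At a full point, each of the three planes has exactly $s$ atoms, and they take the same $s$ distinct values there. Atoms of two of these planes that agree at the point agree on their whole common line.*

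By the equations, each value at the point has the same total weight in all three planes. Exactly $s$ values have nonzero weight, and each plane has at most $s$ atoms. This proves the first statement. It follows that restriction to a common line is injective on the atoms of each plane. By the equations again, the two planes give the same set of restrictions. Within that set, the value at the point determines the restriction.

*(b) A full point exists.*

Take a light plane with $s$ atoms. In a given direction, fewer than $m/8$ of its lines fail to distinguish all these atoms. So some line cut out by a second light plane distinguishes them. In the same way, some point of that line on a third light plane distinguishes them.

*(c) On an axis-parallel line through a full point, fewer than $m/8$ of the points cut out by light planes fail to be full.*

This holds because the $s$ atoms of a plane containing the line have distinct restrictions to it.

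We now glue atoms together. Fix a full point $(x_0,y_0,z_0)$. Choose atoms $\alpha_{x_0},\beta_{y_0},\gamma_{z_0}$ of its three planes with a common value there. By (a), they agree pairwise on their common lines.

Let $P_1$ be the set of $x$ for which $(x,y_0,z_0)$ is full, and define $P_2$ and $P_3$ similarly. By (c), each has more than $3m/8$ elements. For $x\in P_1$, let $\alpha_x$ be the atom of the plane $\{x\}\times\Omega^2$ that agrees with $\beta_{y_0}$ and $\gamma_{z_0}$ at $(x,y_0,z_0)$. By (a), it agrees with each of them along their common line. Define $\beta_y$ for $y\in P_2$ and $\gamma_z$ for $z\in P_3$ symmetrically.

Fix $x\in P_1$ and $y\in P_2$. By (c), more than $m/2-3m/8\ge\eta m$ values of $z$ make all three points

$$(x_0,y_0,z),\qquad(x,y_0,z),\qquad(x_0,y,z)$$

full. For such a $z$, both $\alpha_x$ and $\gamma_z$ agree with $\beta_{y_0}$ at $(x,y_0,z)$. By (a), they agree on their common line, and so at $(x,y,z)$. The same argument at $(x_0,y,z)$ shows that $\beta_y$ and $\gamma_z$ agree at $(x,y,z)$. Thus $\alpha_x$ and $\beta_y$ agree at more than $\eta m$ points of their common line, and hence on all of it.

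The atoms $\alpha_x$ and $\beta_y$ therefore define a single function on $P_1\times P_2\times\Omega$. Its fibers in each direction lie in the appropriate restriction of $C$ or $C^0$. By the tensor fact used in Claim 2, it is the restriction of some $Q\in\mathcal Q$.

Since $|P_1|,|P_2|>\eta m$, this $Q$ coincides with each $\alpha_x$ and each $\beta_y$ on the whole plane. So $Q$ satisfies (3) on $P_1$ and (4) on $P_2$, and Claim 4 applies. ∎

**Proof of Theorem 3:** Suppose the formula is satisfiable, and take $Q$ from Claim 4. Its restrictions to the planes give $t$ columns of $A$ that sum to zero. Every solution supported on them has equal weights, so their rank is $t-1$. Thus $A$ is a YES instance of $\mathrm{SR}(t,d)$. If the formula is unsatisfiable, $A$ is a NO instance by Claim 5.

Members of $\mathcal Q$ have at most $q^{3m^2w}$ restrictions to a given plane or line, and these can be enumerated by linear algebra. We have $m\le2qk$, $w=O(N/k^3)$ and $k\ge\varepsilon d/(16q)$, so this number is $2^{O_\varepsilon(N/d)}$.

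Fix $b$ and $d$, and apply Lemma 2. Building the OID instance and evaluating a solution take time $O(2^{cN/d})$, where $c$ depends only on $\varepsilon$. The same bound holds for $L$. Set $\delta=\delta_0/c$, and take $d_0\ge1/\delta$ large enough for the parameter choices above. Since $\rho_{\varepsilon d}\le\rho_{t+1}$, an algorithm as in the theorem would decide the formula in time $O(2^{\delta_0N})$. This contradicts ETH. ∎

## 6 Algorithms

Enumerating $d$ of the items is enough to come arbitrarily close to the optimum.

**Theorem 4.** *For $d\ge2$ and $0<\varepsilon\le1$, OID can be approximated within $1+\varepsilon$ in time $n^d(b/\varepsilon)^{O(d^2)}L^{O(1)}$, with or without repetitions.*

*Proof.* Repetitions are handled by making $b$ copies of each item. For every set $T$ of $d$ independent items, with matrix $V_T$, do the following.

1. Compute $u_i=V_T^{-1}v_i$ and discard the items with $\|u_i\|_\infty>1$.
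2. Round the entries of each $u_iu_i^T$ down to multiples of $\varepsilon/(2bd)$.
3. Run a dynamic program over the remaining items outside $T$. Store one subset for each size up to $b-d$ and each attainable sum of rounded matrices. There are $(b/\varepsilon)^{O(d^2)}$ states.
4. Evaluate $f$ on the union of $T$ with each stored subset of size $b-d$.

Return the best set found.

Let $B^*$ be optimal, with finite cost, and let $T\subseteq B^*$ maximize $|\det V_T|$. By Cramer's rule, no item of $B^*$ is discarded. So some evaluated set $B$ has the same rounded sum as $B^*$.

The matrices $\sum_{i\in B}u_iu_i^T$ and $\sum_{i\in B^*}u_iu_i^T$ differ by at most $\varepsilon/(2d)$ in each entry, and hence by at most $\varepsilon/2$ in norm. The second dominates the identity, because $T\subseteq B^*$. Therefore $M_B\succeq(1-\varepsilon/2)M_{B^*}$, and $f(B)\le(1+\varepsilon)f(B^*)$. ∎

For fixed $b$ and $d$, every fixed ratio above 1 is thus attainable in time $O(L^{d+O(1)})$. By Theorem 3, under ETH the best exponent is $\Theta_\varepsilon(d)$ for every ratio in $(1,\rho_{\varepsilon d}]$.

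## 7 Conclusion

We have shown that few latent factors and a short interview do not make OID easier to approximate. At every budget, an unbounded saving in the numerator of $b/(b-d+1)$ is W[1]-hard. Under ETH, a saving of $\varepsilon d$ needs an exponent of the same order as near-exact optimization. For $b=d$, and for all budgets with repetitions, the algorithms of [21] match the lower bound apart from the arbitrarily slowly growing term $\omega(d)$.

Two questions remain open. We do not know whether every *constant* saving in the numerator is achievable in polynomial time. Our hard instances also use item vectors of very different lengths, and it would be useful to know the best ratio in low dimension for well-conditioned catalogues.
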